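# Trust or Verify: A Minimax Map for Coverage-Floor Certification with Aligned Scores under Stratified Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective predictor with a coverage floor must answer a $\beta$-fraction of target queries at risk at most $\alpha$. We determine the cost of certifying this when the predictor's score does rank queries by risk, but the certificate must stay valid even if it does not.

We use the stratified model of Liu, Qiao, Zhang and Chen (2026). The density ratio is unknown, at most $B$, and constant on $K$ score-ordered cells, and policies are thresholds. The data are $N$ source covariates, $n$ of them labeled, and $m$ target covariates. Assume a frontier margin $\kappa$, a slack $s$ small relative to $\beta$, and a threshold inside the slack window. At fixed risk and confidence levels, the minimax slack satisfies

$$\kappa s\;\asymp\;\sqrt{\frac{B\beta}{n}}+\sqrt{\frac{\kappa\beta}{m}}+\frac{B\sqrt K\,(K\wedge N)^{1/4}}{\sqrt{nN}}+\sqrt{\frac{B\beta K}{n(\beta m+\sqrt K)}},$$

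with no logarithmic factors. The upper bound holds for all $N\ge n$. The lower bound holds for $N\le nK^{1/2-\xi}$ with any fixed $\xi\in(0,\frac12]$, which includes $N=n$.

The $K$-free certificate conjectured by Liu et al. therefore does not exist, even if it only has to succeed on correctly ranked scores. Their target-sample lower bound also tightens from $\beta/s^2$ to $\beta/(\kappa s^2)$. If the ranking may be trusted, exactly the first two terms remain.

## 1 Introduction

An operator routes queries by a confidence score and believes that more confident queries fail less often. A customer wants a guarantee on shifted traffic, with coverage at least $\beta$ and risk at most $\alpha$, and does not share that belief. If the operator is right, how much data does it take to convince the customer?

Liu et al. [1] study certification of this pair of constraints at slack $s$ below the feasibility frontier. They show that $n\gtrsim\beta/(\kappa s)^2$ labels and $m\gtrsim\beta/s^2$ target draws are necessary, and that oracle weights attain these rates up to logarithms. With unknown weights on $K$ cells, their certificate pays an additional factor $K$. They conjecture that this factor can be removed [1, Appendix H].

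Their main example of a well-behaved lattice is a *risk-aligned* score, along which the conditional loss increases. This is a favourable case for the conjecture, because neighbouring cells then predict each other's losses. We solve it. With $H=K\wedge N$, put

$$\mathcal E=\underbrace{\sqrt{\frac{B\beta}{n}}}_{\epsilon_1:\text{ labels}}+\underbrace{\sqrt{\frac{\kappa\beta}{m}}}_{\epsilon_2:\text{ target}}+\underbrace{\frac{B\sqrt K H^{1/4}}{\sqrt{nN}}}_{\epsilon_3:\text{ unseen cells}}+\underbrace{\sqrt{\frac{B\beta K}{n(\beta m+\sqrt K)}}}_{\epsilon_4:\text{ label–target trade-off}}.\tag{1}$$

Up to constants, certification is possible exactly when $\kappa s\gtrsim\mathcal E$.

**Scope.** Validity is required on the whole stratified class. Power is required on aligned worlds that satisfy the margin and lattice conditions of [1], with $s$ at most a small multiple of $\beta$. Constants depend on the risk and confidence levels. The necessity of $\epsilon_3$ is proved for $N\le nK^{1/2-\xi}$, with constants that also depend on $\xi$.

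**Contributions.**

- *(1) A minimax law within one model.* Theorem 1 matches lower and upper bounds in all of $n,N,m,K,B,\beta,\kappa$. The certificate needs neither $\kappa$, nor $s$, nor a supplied predictor of the loss [§4.1].
- *(2) The price of verification.* If validity is required only on aligned worlds, the law is $\epsilon_1+\epsilon_2$. The terms $\epsilon_3$ and $\epsilon_4$ are the cost of not trusting the score [§4.1].
- *(3) Where $K$ starts to matter.* For $N=n$ and fixed $B,\beta,\kappa$, the label cost is $s^{-2}+\min\{K^{3/4}/s,\;K^{2/3}/s^{4/3}\}$. It is $K$-free exactly when $K\lesssim s^{-4/3}$ [§4.3].
- *(4) The role of source covariates.* Given enough target draws, about $BK^{3/2}/\beta$ source covariates preserve the oracle's label budget. In the stated range of $N$, that many are necessary [§4.3].

Complete proofs are in Appendices A–C.

## 2 Related Work and Theorem-Level Comparison

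**Certification with a floor.** The population risk–coverage frontier is classical [2], and a joint finite-sample certificate without shift appears in [3]. Our model, frontier and margin conditions come from [1]. Three of our four lower-bound constructions adapt theirs. The table takes $N=n$, fixes $B,\beta,\kappa$, and omits the logarithms in [1].

| Result | Power required on | Labels | Target draws |
|---|---|---|---|
| Lower bound [1] | regular worlds | $\Omega(s^{-2})$ | $\Omega(s^{-2})$ |
| Histogram certificate [1] | regular worlds with no rare cell | $O(K/s^2)$ | $O(K/s^2)$ |
| This paper | aligned regular worlds | $\Theta\big(s^{-2}+\min\{K^{3/4}/s,K^{2/3}/s^{4/3}\}\big)$ | $\Theta(s^{-2})$ |

**Estimation with discrete covariates.** The closely related average treatment effect with $K$ categories has minimax error $n^{-1/2}+K/(n\log n)$. The lower bound is due to Zeng et al. [4], and Tan and Syrgkanis [5] give a matching estimator. Consistent estimation there needs $K=o(n\log n)$. Our certificate succeeds on aligned worlds at fixed slack for $K$ up to order $n^{3/2}$.

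**Honest inference around a pilot.** Estimating a pilot's error in order to size a confidence set is a standard idea [6]. Lee and Barber [7] use repeated covariate values to get distribution-free intervals for a conditional mean, of width $K^{1/4}/\sqrt n$ around an accurate supplied pilot. This is the order of $\epsilon_4$ when target data are scarce.

**Distribution testing.** The exponents $3/4$ and $2/3$ also govern closeness testing in Hellinger distance [8, 9]. From that literature we take the masking of light cells by heavy ones and the weights $1/(\text{count}+1)$ [8, 10]. We also use moment matching under Poisson sampling [11], bagged nearest neighbours [12], and augmented inverse weighting [13].

**What is new.** The contribution is the joint law (1) and its separation from the trusted law. The upper bound must verify an unknown monotone loss profile even where it cannot be learned to the accuracy being tested. It does so by crossing two independent imputations whose covariance is controlled in every world. The lower bound for $\epsilon_3$ survives exact knowledge of the target distribution and many unlabeled source covariates.

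## 3 Problem, Setup, and the Certificate

### 3.1 Worlds and procedures

A frozen score orders the cells $\mathcal X_1,\dots,\mathcal X_K$ of a fixed partition. The policies are the prefixes $A_j=\mathcal X_1\cup\dots\cup\mathcal X_j$.

A *world* consists of a source law $P$ of $(X,L)$, with loss $L\in[0,1]$, and a target covariate law $Q$. The conditional mean $\eta(x)=\mathbb E[L\mid X=x]$ is shared by source and target. The class $\mathcal W$, called Model-B′ in [1], contains the worlds in which $w=dQ/dP_X$ is constant on cells and at most $B$.

Write $p_k,q_k,w_k$ for the cell masses and ratios, and $\eta_k=\mathbb E_P[L\mid X\in\mathcal X_k]$. If $p_k=0$, let $\eta_k$ be any value of $\eta$ on the cell, and omit the cell from sums that divide by $p_k$. A prefix $A$ of positive coverage has risk at most $\alpha$ exactly when

$$G(A):=\sum_{k\in A}q_k(\eta_k-\alpha)\le0 .$$

**Definition 1 (Validity).** A procedure sees $N$ source draws, of which the first $n$ are labeled, and $m$ target covariates, all independent. It outputs a prefix or refuses. It is *valid* on a class if, in every world of the class, it outputs a prefix with $Q(A)<\beta$ or $G(A)>0$ with probability at most $\delta$.

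### 3.2 The frontier and alignment

Let $\eta^*$ be the increasing rearrangement of $\eta$ under $Q$. As in [1], put

$$\varphi(u)=\int_0^u(\alpha-\eta^*),\qquad \beta^*=\sup\{u:\varphi(u)\ge0\}.$$

**Definition 2 (Aligned worlds).** A world in $\mathcal W$ is *aligned* if $\eta(x)\le\eta(x')$ whenever $x$ lies in an earlier cell than $x'$. The class $\mathcal W_\uparrow(\kappa,s)$ consists of the aligned worlds such that:

1. $\beta^*=\beta+s$ and $\varphi(\beta^*)=0$;
2. $\eta^*\ge\alpha+\kappa$ almost everywhere on $[\beta,\beta^*]$;
3. some prefix has coverage in $[\beta+s/4,\ \beta^*-s/4]$.

These worlds satisfy the regular-margin and lattice-margin conditions of [1], by Lemma 1 in Appendix A.

### 3.3 Algorithm: impute, correct, verify

Set

$$\gamma=\delta/20,\quad r=n/N,\quad t=\lceil\sqrt H\rceil,\quad \iota=\mathbf 1\{\beta m\ge\sqrt K\},\quad \bar n=\gamma n/5,\quad \bar N=\gamma N/5 .$$

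Split the target sample into parts of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$.

**Algorithm 1.**

1. **Floor.** Refuse if $\beta m_1<4/\gamma$. Otherwise let $\hat Q$ be the empirical law of the first target part. Let $A$ be the first prefix with $\hat Q(A)\ge\beta+\sqrt{\beta/(\gamma m_1)}$. Refuse if there is none, or if $\hat Q(A)>3\beta$.

2. **Split.** Read off four labeled source blocks of independent $\mathrm{Poi}(\bar n)$ sizes, then a covariate block of size $\mathrm{Poi}(\bar N)$. Refuse if the data run out. Let $M_k$ count the covariate block in cell $k$, and put $a_k=1/(M_k+1)$.

3. **Impute.** Assign each point of block 1 uniformly at random to one of $t$ sub-blocks. For each sub-block, let $F_k$ be the mean label in its first occupied cell $l\ge k$, or $1$ if there is none. Let $f_k$ be the average of $F_k$ over the sub-blocks.

4. **Residuals.** Let $R_k$ be the sum of $L_i-f_k$ over the points of block 2 in cell $k$. Build an independent copy $R'$ from blocks 3 and 4. Put
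$$T=\sum_k a_kR_kR'_k,\qquad \psi_k=f_k-\alpha+\iota\,a_kR_k/r .$$

5. **Estimate.** Give a target point in cell $k$ the value $\psi_k\mathbf 1\{k\in A\}$. On the second target part, let $\hat\Psi$ be the mean of these values. Let $\hat v$ be the mean of their squares, each truncated at $1$.

6. **Output.** With $\bar W=\big(B^2K+(1-\iota)B\beta N\big)/n^2$, put
$$U_0=\sqrt{\frac{B\beta}{n}}+\sqrt{\frac{\hat v}{m}}+\frac1m+\iota\sqrt{\frac{BK}{nm}},\qquad U_1=\sqrt{\bar W\,(T_++r\sqrt H)} .$$
Output $A$ if $\hat\Psi+C_1(U_0+U_1)\le0$, and refuse otherwise. Here $C_1=C_1(\delta)$ is the constant of Proposition 1 in Appendix C.

## 4 The Aligned Map: Guarantees and Limits

### 4.1 Main result

**Theorem 1.** Fix $\alpha\in(0,1)$, $\delta\in(0,\frac18]$ and $\xi\in(0,\frac12]$. There are $c_0,c,C>0$, depending only on these, such that the following holds for all $N\ge n\ge1$, $m\ge1$ and

$$K\ge5,\quad B\ge2,\quad 0<\beta\le0.6,\quad 0<\kappa\le\tfrac12\min\{\alpha,1-\alpha\},\quad 0<s\le c_0\beta .$$

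**Claim 1: lower.** Suppose that $\kappa s\le c(\epsilon_1+\epsilon_2+\epsilon_4)$, or that $N\le nK^{1/2-\xi}$ and $\kappa s\le c\,\mathcal E$. Then every procedure valid on $\mathcal W$ refuses with probability greater than $\frac12$ in some world of $\mathcal W_\uparrow(\kappa,s)$.

**Claim 2: upper.** Algorithm 1 is valid on $\mathcal W$. If $\kappa s\ge C\mathcal E$, it certifies with probability at least $1-\delta$ in every world of $\mathcal W_\uparrow(\kappa,s)$.

**Claim 3: trusted score.** Suppose validity is required only on aligned worlds. Then, for every $N$, the conclusion of Claim 1 holds when $\kappa s\le c(\epsilon_1+\epsilon_2)$. A variant of Algorithm 1 is valid and has the power in Claim 2 when $\kappa s\ge C(\epsilon_1+\epsilon_2)$.

**Remark 1 (Scope).** Claim 1 also holds for any larger power class, including all regular worlds of $\mathcal W$. Since $\mathcal E\to\infty$ as $K\to\infty$, no sample sizes independent of $K$ suffice. This refutes the conjecture of [1].

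### 4.2 Why each term appears

*Proof sketch, lower bound.* The term $\epsilon_1$ comes from raising the loss on the accepted region. For $\epsilon_2$, the whole risk budget is earned on a loss-free cell of mass about $\kappa\beta$. That mass must be learned to accuracy $\kappa s$.

For $\epsilon_4$, the loss is correlated with random target masses. The correlation shows only through cells that two observations share.

For $\epsilon_3$, the loss is correlated with the *source* masses of rare cells, in a way that cancels the low-order moments visible from a single label. Common cells placed at random mask the remaining collisions.

*Proof sketch, upper bound.* Imputation gives an estimate whose variance is small in every world. Its bias is arbitrary in general, but Cauchy–Schwarz bounds it through the conditional mean of $T$. Under alignment, a telescoping identity shows that this mean is no larger than the noise allowance $r\sqrt H$, up to a constant. When target draws are plentiful, inverse weighting also removes the bias on well-sampled cells.

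### 4.3 Two consequences

Call slack $s$ *certifiable* if some procedure valid on $\mathcal W$ certifies with probability at least $\frac12$ throughout $\mathcal W_\uparrow(\kappa,s)$. Both corollaries assume the parameter ranges of Theorem 1.

**Corollary 1 (Two-resource phase diagram).** Let $N=n$ and fix $B,\beta,\kappa$. Up to constants, $s$ is certifiable if and only if $m\gtrsim s^{-2}$ and

$$n\;\gtrsim\;\begin{cases}s^{-2},&K\le s^{-4/3},\\ K^{3/4}/s,&s^{-4/3}\le K\le s^{-4},\\ K^{2/3}/s^{4/3},&K\ge s^{-4}.\end{cases}$$

*Proof.* If $K\le n$, then $\epsilon_4\lesssim m^{-1/2}\asymp\epsilon_2$. If $K>n$, then $\epsilon_4\lesssim K^{1/4}n^{-1/2}\lesssim\epsilon_3$. Hence

$$\mathcal E\asymp n^{-1/2}+m^{-1/2}+\min\{K^{3/4}/n,\ K^{1/2}/n^{3/4}\}.$$

Solve for $n$ and $m$. ∎

**Corollary 2 (Keeping the oracle's label budget).** Let $n$ be a sufficiently large fixed multiple of $B\beta/(\kappa s)^2$. Then $s$ is certifiable once

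$$m\gtrsim\frac{\beta}{\kappa s^2}+\frac K\beta\qquad\text{and}\qquad N\gtrsim\frac{BK^{3/2}}{\beta}.$$

The first condition is necessary for every $N$. The second is necessary when $N\le nK^{1/2-\xi}$.

*Proof.* Here $\kappa s\asymp\epsilon_1$, and

$$\frac{\epsilon_3^2}{\epsilon_1^2}=\frac{BK\sqrt H}{\beta N},\qquad \frac{\epsilon_4^2}{\epsilon_1^2}=\frac K{\beta m+\sqrt K}.$$

Boundedness of the first ratio forces $K\lesssim N$, so it is equivalent to the condition on $N$. The requirement $\epsilon_2\lesssim\kappa s$ reads $m\gtrsim\beta/(\kappa s^2)$ and gives $\beta m\gtrsim1$. Given this, the second ratio is bounded exactly when $K\lesssim\beta m$. ∎

## 5 Discussion

**On the assumptions.** Alignment is used only for power. Cell-constant weights are needed for validity, as in [1]. The construction for $\epsilon_3$ uses rare cells. These belong to the Model-B′ class, although they violate the minimum-mass condition that [1] imposes on its algorithm.

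**Practical reading.** In the sufficient conditions of [1], the weight-estimation samples grow like $K/s^2$. In Corollary 2, the $K$-dependent requirements do not involve $s$ and can be met with unlabeled data.

**Limitations.** The constants are not optimized, and we report no experiments. The formula (1) cannot extend to all $N$. When $\iota=1$, the bias $b$ of Appendix C always satisfies

$$|b|\le\sum_kq_ke^{-\bar Np_k}\le BK/\bar N,$$

which improves on $\epsilon_3$ for $N\gg n\sqrt K$ and $N\ge K$. We do not determine the sharp rate near or beyond $N=n\sqrt K$.

## 6 Conclusion

With a trusted aligned score, the cost of certification does not depend on the number of cells. Verifying the score brings that dependence back, at the rate (1). The remaining question for this class is the transition near $N=n\sqrt K$.

## References

1. J. Liu, D. Qiao, Y. Zhang, X. Chen. Certify or refuse: a cross-model map for selective risk control with coverage floors under covariate shift. arXiv:2608.10893, 2026.
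2. V. Franc, D. Průša, V. Voráček. Optimal strategies for reject option classifiers. *JMLR*, 2023.
3. X. Yu, J. Liu. A joint finite-sample certificate for adaptive selective conformal risk control. arXiv:2606.08517, 2026.
4. Z. Zeng, S. Balakrishnan, Y. Han, E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
5. J. Tan, V. Syrgkanis. CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.
6. J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.*, 2006.
7. Y. Lee, R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075, 2021.
8. I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
9. C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.
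10. S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
11. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
12. G. Biau, F. Cérou, A. Guyader. On the rate of convergence of the bagged nearest neighbor estimate. *JMLR*, 2010.
13. J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

## Appendix A. Frontier Lemma

**Lemma 1.** Let $s\le\beta$. In a world of $\mathcal W_\uparrow(\kappa,s)$, let $A$ be a prefix with $Q(A)\in[\beta,\beta^*-s/4]$. Then

$$\Phi:=-G(A)\ge\frac{\kappa s}{4},\qquad v_0:=\sum_{k\in A}q_k(\eta_k-\alpha)^2\le\frac{17\beta\Phi}{s}.$$

*Proof.* Put $u=Q(A)\le2\beta$. By alignment, $A$ carries the lowest $u$ of the $Q$-distribution of $\eta$. Therefore $\Phi=\varphi(u)=\int_u^{\beta^*}(\eta^*-\alpha)$.

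Let $h\ge\kappa$ be the essential infimum of $\eta^*-\alpha$ on $(u,\beta^*)$. Then $\Phi\ge hs/4$, and $\eta^*-\alpha\le h$ on $(0,u)$. Hence

$$v_0\le\int_0^u|\eta^*-\alpha|=\Phi+2\int_0^u(\eta^*-\alpha)_+\le\Phi+4\beta h\le\frac{17\beta\Phi}{s}.\qquad∎$$

## Appendix B. The Lower Bound

In this appendix, implicit constants depend only on $\alpha$ and $\xi$. Losses are Bernoulli, $\eta$ is constant on cells, and each cell's mass sits at one fixed point. Take $c_0\le\frac18$.

### B.1 Reference worlds

Put $\theta=\alpha+\kappa$, which is bounded away from $0$ and $1$. Call cells $2,\dots,K-3$ the *test cells*; there are $J=K-4$ of them. A *reference world* has the following target masses and losses.

| Cells | Target mass | $\eta$ |
|---|---|---|
| $1$ | $q_1=\kappa(\beta+s)/\theta$ | $0$ |
| test cells | any masses with total $Q_T\le\beta/2$ | $\theta$ |
| $K-2$ | $\beta+s/2-q_1-Q_T$ | $\theta$ |
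| $K-1$ | $s/2$ | $\theta$ |
| $K$ | $1-\beta-s$ | $1$ |

Since $\kappa/\theta\le\frac13$, we have $q_1\le3\beta/8$ and $q_{K-2}\ge\beta/8$.

On $[q_1,\beta+s]$ we have $\varphi(u)=\kappa(\beta+s-u)$. So every reference world with $w\le B$ lies in $\mathcal W_\uparrow(\kappa,s)$, and $G(A_{K-2})=-\kappa s/2$.

Each modification below raises $G(A_{K-2})$ by at least $\kappa s$. It also keeps $Q(A_{K-3})<\beta$ and $\eta_{K-1},\eta_K>\alpha$. Then *no* prefix is feasible, and a valid procedure certifies with probability at most $\delta$.

Suppose a mixture of reference worlds and a mixture of modified worlds give data laws at Kullback–Leibler divergence at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Some reference world is then certified with probability at most $\delta+1/10<\frac12$.

Unless stated otherwise, the test cells share target mass $\beta/2$ equally, $p_k=2q_k/B$ for $k<K$, and cell $K$ receives the remaining source mass. Then $w_K\le1$.

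### B.2 The terms $\epsilon_1$ and $\epsilon_2$

For $\epsilon_1$, raise $\eta$ on cells $2,\dots,K-1$ by $\Delta=2\kappa s/\beta\le\kappa/4$. This raises $G(A_{K-2})$ by at least $5\beta\Delta/8\ge\kappa s$. Only the labels change, and only on source mass $O(\beta/B)$. Thus

$$\mathrm{KL}\lesssim n\beta\Delta^2/B\asymp(\kappa s/\epsilon_1)^2 .$$

For $\epsilon_2$, keep $P$ fixed and move target mass $\varepsilon=\kappa s/\theta$ from cell $1$ to cell $K-2$. We have $\varepsilon\le q_1$ and $\varepsilon\le\beta/24$, so the new ratio on cell $K-2$ is at most $\frac43\cdot\frac B2\le B$. The value $G(A_{K-2})$ rises by $\varepsilon\theta=\kappa s$. Bounding KL by $\chi^2$,

$$\mathrm{KL}\le m\varepsilon^2\Big(\frac1{q_1}+\frac1{q_{K-2}}\Big)\lesssim\frac{m\kappa s^2}{\beta}=(\kappa s/\epsilon_2)^2 .$$

Both modified worlds are aligned. So these two pairs also prove the lower bound in Claim 3.

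### B.3 The term $\epsilon_4$

If $K=5$, then $\epsilon_4\le2\epsilon_1$ and B.2 applies. Otherwise form $I=\lfloor J/2\rfloor\asymp K$ pairs of test cells, and give any leftover cell mass zero.

Draw independent uniform signs $Z_1,\dots,Z_I$. The two cells of pair $i$ have source mass $p=\beta/(2IB)$ each and target masses $(1\pm Z_i)\beta/(4I)$. Thus $w\le B$ and $Q_T=\beta/2$. The total source mass of the test cells is $\beta/B\le Q_T$, so again $w_K\le1$.

In the modified world, the two cells have losses $\theta\pm\Delta Z_i$, with $\Delta=2\kappa s/\beta$. This raises $G(A_{K-2})$ by exactly $\beta\Delta/2=\kappa s$.

The target sample has the same law under both mixtures. It reveals $Z_i$ for the $S$ pairs that it hits, where $\mathbb ES\le\beta m$, and leaves the other signs independent and uniform. The unlabeled source covariates carry no information.

Condition on the target sample, and let $Z,Z'$ be independent draws from the posterior. For one labeled draw, let $\Lambda_Z$ be the likelihood ratio of the modified world to the reference world. Under the reference world,

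$$\mathbb E[\Lambda_Z\Lambda_{Z'}]=1+\frac\zeta n\sum_iZ_iZ_i',\qquad \zeta=\frac{2np\Delta^2}{\theta(1-\theta)}\asymp\frac{n(\kappa s)^2}{B\beta K}.$$

The conditional divergence of the labeled sample therefore satisfies

$$1+\chi^2\le\mathbb E\exp\Big(\zeta\sum_iZ_iZ_i'\Big)\le\exp\big(\zeta S+\zeta^2I/2\big).$$

Taking logarithms and averaging over the target sample gives $\mathrm{KL}\le\zeta\beta m+\zeta^2K$. This is small when $\kappa s/\epsilon_4$ is small, because $\zeta(\beta m+\sqrt K)\asymp(\kappa s/\epsilon_4)^2$.

### B.4 The term $\epsilon_3$

Assume $N\le nK^{1/2-\xi}$ and $\kappa s\le c'\epsilon_3$, with $c'$ small.

If $K$ is below a constant $K_0(\xi)$, then $\epsilon_3\le K_0^{3/4}B/n$. Hence $(\kappa s)^2\le\beta\kappa s\le c'K_0^{3/4}\epsilon_1^2$, and B.2 applies. So let $K\ge K_0$.

**Moment cancellation.** Let $\ell=\lceil1+1/(2\xi)\rceil$ and $\varrho=1/(2^{\ell+1}-1)$. Draw $D\in\{1,\dots,\ell+1\}$ with $\mathbb P(D=j)=\varrho\binom{\ell+1}{j}$, and put $\sigma=(-1)^{D+1}$. The $(\ell+1)$-st finite difference annihilates polynomials of degree at most $\ell$, so

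$$\mathbb E\sigma=\varrho,\qquad\mathbb E[\sigma D^i]=0\quad(1\le i\le\ell).\tag{2}$$

**Construction.** Put $\Delta=\frac12\min\{\alpha,1-\alpha\}$ and $Q_T=4\kappa s/(\Delta\varrho)$. Choose $c_0$ so small that $Q_T\le\beta/2$ and $(\ell+1)Q_T/B\le1/40$. Every test cell has target mass $Q_T/J$. The target law is thus deterministic and the same under both mixtures.

Put $x=100NQ_T/(BJ)$. The two assumptions give

$$x^4\lesssim c'^4\frac{H}{r^2K^2}\le c'^4K^{-2\xi}.\tag{3}$$

For small $c'$, it follows that $(\ell+1)x\le1$ and $x\le K^{-\xi/2}$. Since $r\ge K^{-1/2}$, we also get $x^{2\ell-2}\le r$.

Give each test cell an unnormalized source mass $\tilde p_k=u_k/(100N)$, independently, as follows.

- With probability $h=H/(2K)$, the cell is *heavy*: $u_k=1$ and $\eta_k=\theta$.
- Otherwise it is *light*: $u_k=xD_k$, with $(D_k,\sigma_k)$ drawn as above. Its loss is $\theta$ in the reference mixture and $\theta+\Delta\sigma_k$ in the modified mixture.

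On cells $1$, $K-2$ and $K-1$, put $\tilde p_k=2q_k/B$. Choose $\tilde p_K$ so that the four non-test cells have total mass $7/8$. Then $\tilde p_K\ge q_K-\frac18\ge q_K/2$. Hence $\tilde p_k\ge q_k/B$ on every cell. Finally, set $p=\tilde p/\|\tilde p\|_1$.

**Membership and infeasibility.** The light cells have total mass at most $1/40$. The heavy cells have expected total mass at most $1/200$. By Markov's inequality, $\|\tilde p\|_1\le1$ with probability at least $0.95$. On this event $p\ge\tilde p$, so $w\le B$.

The modification raises $G(A_{K-2})$ by $(Q_T\Delta/J)\sum_{\text{light}}\sigma_k$. This has mean at least $2\kappa s$ and standard deviation at most $4\kappa s/(\varrho\sqrt J)$. For large $K_0$, it is at least $\kappa s$ with probability at least $0.95$.

**Poissonization.** Observe an unlabeled Poisson process of intensity $100N\tilde p$ and an independent labeled one of intensity $100n\tilde p$. Given their sizes, these are i.i.d. samples from the normalized world. As $\|\tilde p\|_1\ge7/8$, Chebyshev's inequality shows that they contain at least $N$ and $n$ points, respectively, except with probability $0.025$.

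Run the procedure on these points and a target sample, refusing if there are too few. Suppose it is valid and has power $\frac12$ throughout $\mathcal W_\uparrow(\kappa,s)$. Then it certifies with probability at least $0.45$ under the reference mixture, and at most $\delta+0.1\le0.225$ under the modified one. So it again suffices to prove $\mathrm{KL}\le1/50$.

**Indistinguishability.** The cells are now independent, and only test cells differ between the mixtures. A cell with parameters $u$ and $\eta=\theta+d$ yields counts with law

$$P_{u,d}=\mathrm{Poi}(u)\otimes\mathrm{Poi}(ru\eta)\otimes\mathrm{Poi}(ru(1-\eta)).$$

For Poisson mass functions,

$$\sum_j\frac{\mathrm{Poi}_y(j)\,\mathrm{Poi}_{y'}(j)}{\mathrm{Poi}_z(j)}=e^{(y-z)(y'-z)/z}.$$

Applying this to each of the three counts gives

$$\sum\frac{P_{u,d}\,P_{u',d'}}{P_{1,0}}=\Gamma(u,u')\exp\Big(\frac{r\,uu'dd'}{\theta(1-\theta)}\Big),\qquad\Gamma(u,u')=e^{(1+r)(u-1)(u'-1)}.$$

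The reference law of a test cell is at least $hP_{1,0}$. The two laws differ by $(1-h)\,\mathbb E[P_{xD,\Delta\sigma}-P_{xD,0}]$. Let $(u,\sigma)$ and $(u',\sigma')$ be independent copies of $(xD,\sigma)$. Expanding the square, the divergence for one cell satisfies

$$h\chi^2\le\mathbb E\big[\Gamma(u,u')(e^y-1)\big],\qquad y=\frac{\Delta^2}{\theta(1-\theta)}\,r\,uu'\sigma\sigma'.$$

Here $|y|\le1$, so replacing $e^y-1$ by $y$ changes the right side by $O(r^2x^4)$.

For the linear term, write $\Gamma(u,u')=\sum_{i,j}c_{ij}u^iu'^j$, where $\sum|c_{ij}|\le e^8$. By (2), $\mathbb E[\sigma u^{i+1}]$ vanishes for $i<\ell$. For $i\ge\ell$, its absolute value is at most $((\ell+1)x)^{\ell+1}$. Hence

$$|\mathbb E[\Gamma y]|\lesssim rx^{2\ell+2}\le r^2x^4 .$$

Summing over the test cells and using (3),

$$\mathrm{KL}\le J\chi^2\lesssim\frac{K^2r^2x^4}{H}\lesssim c'^4 .$$

This is at most $1/50$ for small $c'$.

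### B.5 Assembly

Under either hypothesis of Claim 1, $\kappa s\le4c\,\epsilon_i$ for some index $i$ whose construction is available. Taking $c$ small proves Claim 1. ∎

## Appendix C. Proofs for the Certificate

In this appendix, implicit constants depend only on $\delta$. We analyse the algorithm on an unlimited source sample. The actual algorithm differs only by refusing when the data run out, which has probability at most $2\gamma$ by Markov's inequality.

Put $\lambda_k=\bar np_k$ and $\rho_k=\bar Np_k=\lambda_k/r$, and let $g_k=\mathbb Ef_k$.

### C.1 Imputation

**Lemma 2.** For every integer $t\ge1$, every world and every $y\in\mathbb R^K$,

$$\operatorname{Var}f_k\le\min\{1/t,\ 1/\lambda_k\},\qquad\operatorname{Var}\Big(\sum_ky_k\lambda_kf_k\Big)\le3\sum_k\lambda_ky_k^2 .$$

In an aligned world, $g_k\ge\eta_k$ and $\sum_k\lambda_k(g_k-\eta_k)\le t$.

*Proof.* The sub-blocks are independent Poisson processes with cell intensities $\nu_k=\lambda_k/t$. Consider one of them. Put $\pi_k=1-e^{-\nu_k}$. For $k\le l$, let $e_{kl}$ be the probability that cells $k,\dots,l-1$ are empty, with $e_{kk}=1$.

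On that event $F_k=F_l$. Off it, $F_k$ is determined by those cells, which are independent of $F_l$. Therefore

$$\operatorname{Cov}(F_k,F_l)=e_{kl}\operatorname{Var}F_l\ge0 .$$

Let $S\sim\mathrm{Poi}(\nu_l)$ be the count in cell $l$. Using $1/S\le2/(S+1)$ for $S\ge1$,

$$\operatorname{Var}F_l\le\mathbb E(F_l-\eta_l)^2\le e^{-\nu_l}+\mathbb E\frac{\mathbf 1\{S>0\}}{4S}\le\frac1{\nu_l}.$$

Also $\operatorname{Var}F_l\le1$. Averaging over sub-blocks gives the first bound. Moreover, $\nu_l\operatorname{Var}F_l\le\min\{\nu_l,1\}\le2\pi_l$.

Since $\nu_le^{-\nu_l}\le\pi_l$,

$$\sum_l\nu_l\operatorname{Cov}(F_k,F_l)\le2\sum_{l\ge k}e_{kl}\pi_l+\sum_{l<k}\pi_le_{l+1,k}\le3,$$

because each of the two sums adds probabilities of disjoint events. Equivalently, $\sum_l\lambda_l\operatorname{Cov}(f_k,f_l)\le3$. The second bound now follows from $2|y_ky_l|\le y_k^2+y_l^2$.

Finally, $g_k=\pi_k\eta_k+e^{-\nu_k}g_{k+1}$, with $g_{K+1}=1$. In an aligned world, backward induction gives $\eta_k\le g_k\le g_{k+1}$. Then

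$$\nu_k(g_k-\eta_k)=\nu_ke^{-\nu_k}(g_{k+1}-\eta_k)\le\pi_k(g_{k+1}-\eta_k)=g_{k+1}-g_k .$$

The right side telescopes to at most $1$. ∎

### C.2 A confidence bound valid in every world

We need three facts about $a=1/(M+1)$, where $M\sim\mathrm{Poi}(\rho)$:

$$\mathbb E[\rho a]=1-e^{-\rho},\qquad\mathbb E[(\rho a)^2]\le\min\{\rho^2,2\},\qquad\operatorname{Var}(\rho a)\le4/\rho.\tag{4}$$

The first is a direct summation. For any $\phi\ge0$, the inequality $a^2\le2/((M+1)(M+2))$ gives

$$\mathbb E[a^2\phi(M+2)]\le2\rho^{-2}\,\mathbb E\phi(M).$$

Taking $\phi=1$ gives the second fact. Taking $\phi(j)=(\rho+1-j)^2$ gives $\mathbb E(\rho a-1)^2\le2(\rho+1)/\rho^2$. This proves the third for $\rho\ge1$, and it is trivial for $\rho<1$.

For a prefix $A$, define

$$\omega_k=1-\iota(1-e^{-\rho_k}),\qquad b=\sum_{k\in A}q_k\omega_k(\eta_k-g_k),\qquad\tau=\sum_ka_k\lambda_k^2(\eta_k-g_k)^2 .$$

**Proposition 1.** There is $C_1=C_1(\delta)$ with the following property. Fix a world in $\mathcal W$, a prefix with $Q(A)\le4\beta$, any $t\ge1$ and either value of $\iota$. With probability at least $1-7\gamma$,

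$$|\hat\Psi+b-G(A)|\le C_1U_0,\qquad|b|\le C_1U_1,\qquad T_+\lesssim\tau+r\sqrt H .$$

*Proof.* We apply Markov's or Chebyshev's inequality seven times, each with failure probability $\gamma$.

*Source noise (one application).* Given $f$, the $R_k$ are independent compound Poisson variables, with means $\lambda_k(\eta_k-f_k)$ and variances at most $\lambda_k$. The $\psi_k$ are also conditionally independent. By (4),

$$\bar\psi_k:=\mathbb E[\psi_k\mid f]=\omega_kf_k+(1-\omega_k)\eta_k-\alpha,\qquad\operatorname{Var}(\psi_k\mid f)\le\iota\Big(\frac2{\lambda_k}+\frac4{\rho_k}\Big)\le\frac{6\iota}{\lambda_k}.\tag{5}$$

So $\Psi=\sum_{k\in A}q_k\psi_k$ has mean $G(A)-b$. By (5) and Lemma 2,

$$\operatorname{Var}\Psi\le9\sum_{k\in A}\frac{q_k^2}{\lambda_k}\le\frac{36B\beta}{\bar n}.$$

Hence $|\Psi+b-G(A)|\lesssim\sqrt{B\beta/n}$.

*Target noise (three applications).* Put $v=\sum_{k\in A}q_k\psi_k^2$ and $v_1=\sum_{k\in A}q_k(\psi_k^2\wedge1)$. Condition on the source data. Then $|\hat\Psi-\Psi|\lesssim\sqrt{v/m}$.

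Also, $\hat v$ has mean $v_1$ and variance at most $v_1/m_2$. This gives $v_1\le2\hat v+1/(\gamma m_2)$.

Since $|\bar\psi_k|\le1$,

$$v\le2v_1+2\sum_{k\in A}q_k(\psi_k-\bar\psi_k)^2 .$$

By (5), the last sum has mean at most $6\iota BK/\bar n$. Hence $v\lesssim\hat v+1/m+\iota BK/n$. Together with the source bound, this proves the first assertion.

*Collision statistic (two applications).* The vector $R$ has mean $\mu_k=\lambda_k(\eta_k-g_k)$. By Lemma 2 and the law of total covariance, $\operatorname{Cov}R\preceq4\operatorname{diag}(\lambda_k)$.

Given the counts $M_k$, the statistic $T$ is the inner product of two independent, identically distributed vectors. Their mean $y=(\sqrt{a_k}\,\mu_k)_k$ has $\|y\|^2=\tau$. Their covariance satisfies $\Sigma\preceq4\operatorname{diag}(a_k\lambda_k)$. With $V^2=16\sum_ka_k^2\lambda_k^2$, we get

$$\mathbb E[T\mid M]=\tau,\qquad\operatorname{Var}(T\mid M)=\operatorname{tr}\Sigma^2+2y^\top\Sigma y\le V^2+2V\tau .$$

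Thus $|T-\tau|\le\tau/2+2V/\gamma$.

By (4), $\mathbb EV^2\le32r^2\sum_k\min\{\rho_k,1\}\le32r^2H$, so $V\lesssim r\sqrt H$. We conclude that $T_+\lesssim\tau+r\sqrt H$ and $\tau\lesssim T_++r\sqrt H$.

*Bias (one application).* By Cauchy–Schwarz, $b^2\le\tau W$, where

$$W=\sum_{k\in A}\frac{q_k^2\omega_k^2}{a_k\lambda_k^2},\qquad\mathbb EW=\frac1{\bar n^2}\sum_{k\in A}w_k^2\omega_k^2(1+\rho_k).$$

If $\iota=1$, then $\omega_k^2(1+\rho_k)\le1$, and the last sum is at most $B^2K$. If $\iota=0$, it is at most $B^2K+4B\beta\bar N$. In both cases $W\lesssim\bar W$, which proves $|b|\lesssim U_1$. ∎

### C.3 Proof of Claim 2

**Validity.** Let $A^-$ be the largest prefix with coverage below $\beta$, if there is one. Step 1 can select a prefix below the floor only if

$$\hat Q(A^-)\ge\beta+\sqrt{\beta/(\gamma m_1)}.$$

By Chebyshev's inequality, this has probability at most $\gamma$.

Let $A^+$ be the smallest prefix with coverage above $4\beta$, if there is one. Step 1 can pass on a prefix with coverage above $4\beta$ only if $\hat Q(A^+)\le3\beta$. This has probability at most $4/(\beta m_1)\le\gamma$.

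The selected prefix is independent of the remaining data. Proposition 1 therefore gives $G(A)\le\hat\Psi+C_1(U_0+U_1)$. The total error probability is at most $9\gamma\le\delta$.

**Power.** Consider a world in $\mathcal W_\uparrow(\kappa,s)$, with $\kappa s\ge C\mathcal E$ and $C$ large. From $\kappa s\ge C\epsilon_2$ and $s\le\beta$,

$$m\ge\frac{C^2\beta}{\kappa s^2},\qquad\beta m\ge C^2,\qquad\frac1m\le\frac{\kappa s}{C^2}.\tag{6}$$

Let $A_s$ be the prefix in condition 3 of Definition 2. Except with probability $\gamma$,

$$|\hat Q(A_s)-Q(A_s)|\le\sqrt{2\beta/(\gamma m_1)}.$$

By (6), $A_s$ then clears the threshold in Step 1, and $\hat Q(A_s)\le3\beta$. So Step 1 selects some $A\subseteq A_s$. On the validity event, $Q(A)\ge\beta$, and Lemma 1 applies. It remains to show that $2C_1(U_0+U_1)\le\Phi$.

*The term $U_1$.* By (4) and Lemma 2,

$$\mathbb E\tau\le r\sum_k\lambda_k(g_k-\eta_k)^2\le rt\le2r\sqrt H .$$

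Markov's inequality and Proposition 1 give $T_+\lesssim r\sqrt H$. Hence

$$U_1^2\lesssim\epsilon_3^2+(1-\iota)\frac{B\beta\sqrt H}{n}\lesssim\epsilon_3^2+\epsilon_4^2,$$

where we used that $\iota=0$ means $\beta m<\sqrt K$.

*The term $U_0$.* By (5),

$$\mathbb E(\psi_k-\eta_k+\alpha)^2\le(g_k-\eta_k)^2+\operatorname{Var}f_k+6\iota/\lambda_k .$$

Use $q_k\le B\lambda_k/\bar n$, Lemma 2 and Markov's inequality. Except with probability $\gamma$,

$$\hat v\lesssim v_0+\frac{Bt}{n}+(1-\iota)\frac\beta t+\iota\frac{BK}{n}.\tag{7}$$

We bound the contribution of each term to $\sqrt{\hat v/m}$.

- By Lemma 1 and (6), $v_0/m\le17\Phi\kappa s/C^2\le68\Phi^2/C^2$.
- Since $t\le2\sqrt K$ and $\beta m\ge1$, we have $Bt/(nm)\le4\epsilon_4^2$.
- If $\iota=1$, then $BK/(nm)\le2\epsilon_4^2$. This also bounds the last term of $U_0$.
- If $\iota=0$, use $\sqrt{\beta/(tm)}\le\beta/t+1/m$. When $H=K$, we have $\beta/t\le1/m$. When $H=N$, we have $\beta/t\le\beta/\sqrt n\le\epsilon_1$.

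Therefore

$$U_0+U_1\lesssim\mathcal E+\frac1m+\frac\Phi C\lesssim\frac\Phi C .$$

For large $C$,

$$\hat\Psi+C_1(U_0+U_1)\le-\Phi+2C_1(U_0+U_1)\le0,$$

so the algorithm certifies. The total failure probability is at most $14\gamma\le\delta$. ∎

### C.4 Proof of Claim 3

The lower bound was proved in B.2. For the upper bound, run Algorithm 1 with $\iota=0$ and $t=\lceil\sqrt{\beta n/B}\rceil$, and delete $U_1$ from Step 6.

In an aligned world, Lemma 2 gives $-Bt/\bar n\le b\le0$. Proposition 1 then yields $G(A)\le\hat\Psi+C_1U_0$. With the floor analysis of C.3, this proves validity on aligned worlds.

Now suppose $\kappa s\ge C(\epsilon_1+\epsilon_2)$. Then (6), the floor analysis and (7) hold as before. Since $\epsilon_1\le\beta$,

$$\frac{Bt}{n}\le\epsilon_1+\frac{\epsilon_1^2}{\beta}\le2\epsilon_1,\qquad\frac\beta t\le\epsilon_1 .$$

Using $\sqrt{\epsilon_1/m}\le\epsilon_1+1/m$, we obtain

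$$|b|+U_0\lesssim\epsilon_1+\frac1m+\sqrt{\frac{v_0}{m}}\lesssim\frac\Phi C .$$

For large $C$, it follows that $\hat\Psi+C_1U_0\le-\Phi+|b|+2C_1U_0\le0$. The variant therefore certifies with probability at least $1-\delta$. ∎
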